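\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\usepackage[letterpaper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Et}{\overline{\mathbf{E}}}
\newcommand{\sd}{\bigtriangleup}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\Dec}{Dec}

\begin{document}
\title{Universal Locality Sensitive Hashing for Dynamic Data Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Locality sensitive hashing (LSH) is a standard tool for finding similar sets. When sets change by insertions and deletions, one wants to compute their hash values from small sketches. This is known to be possible for particular similarities, by arguments that use their formulas. We determine the cost for the whole class of similarities that have an LSH and are invariant under renaming the $d$ items of the universe.
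(1) A single linear sketch of $2^{O(1/\varepsilon)}\log^2 d$ bits supports an LSH for every such similarity, with all collision probabilities correct to within $\varepsilon$. The static hash function is used as a black box.
(2) The dependence on $\varepsilon$ is optimal. Some similarity in the class requires $\min(2^{\Omega(1/\varepsilon)},d^{\Omega(1)})$ bits, for every streaming algorithm and even without deletions.
(3) For every similarity $S$ in the class, $O(\varepsilon^{-4}\log d)$ bits suffice to estimate $1-S$ within a factor $1\pm\varepsilon$.
In a stream, hashing can therefore be exponentially more expensive than estimation.
\end{abstract}

\section{Introduction}

Searching a collection of sets for similar pairs underlies duplicate detection, clustering and collaborative filtering. The usual tool is a locality sensitive hash, a random function under which two sets collide with probability equal to their similarity~\cite{Bro97,IM98,Cha02}. Grouping the sets by hash value finds similar pairs without comparing all pairs.

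The definition of an LSH lets the hash function inspect the whole set. If the sets are large and keep gaining and losing items, one would rather store a small sketch of each and hash the sketch. Bury, Schwiegelshohn and Sorella~\cite{BSS} studied this problem for rational set similarities, a four-parameter family that contains the Jaccard index. For members of this family with an LSH, they showed how to estimate distances and how to maintain an approximate LSH under deletions. They note that estimation does not directly give hashing, and their conclusion suggests that the approach applies to every set similarity with an LSH.

Their proofs, however, use the formula of the similarity. This leaves a basic question open. \emph{Does the mere existence of an LSH imply that one can be maintained in a dynamic stream, and at what cost?}

\subsection{Contributions}

We answer this question for all similarities that do not depend on the names of the items, that is, for arbitrary functions of $|A|$, $|B|$ and $|A\cap B|$. Some restriction is needed, since in general linear space is required (Remark~\ref{rem:inv}).

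We begin with estimation. We show that the existence of an LSH forces the distance $1-S$ to vary slowly with $|A\sd B|$. It follows that $1-S$ can be $(1\pm\varepsilon)$-approximated with $O(\varepsilon^{-4}\log d)$ bits, where $d$ is the size of the universe (Theorem~\ref{thm:est}).

Our main result turns every such static LSH into a dynamic one (Theorem~\ref{thm:main}). From a linear sketch of $A$ with $2^{O(1/\varepsilon)}\log^2d$ bits we decode a \emph{stand-in} $\Phi(A)$. It is a set of the same cardinality in the same universe. It need not resemble $A$, but two stand-ins usually overlap about as much as the original sets. Applying the static hash function to the stand-in changes every collision probability by at most $\varepsilon$. Neither the sketch nor the decoder depends on the similarity, and an update changes at most two counters.

Finally, we prove that the exponential cost is necessary for arbitrary streaming algorithms, even on insertion-only streams (Theorem~\ref{thm:lower}). The hard similarity contains a probabilistically checkable proof, which forces any algorithm to produce something like a stand-in. Together, the two bounds show that the best error achievable for the whole class with $s$ bits per set is
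\[
\Theta(1/\log s)\qquad\text{for }\log^3d\le s\le d^{c},
\]
where $c>0$ is an absolute constant.

\section{Preliminaries}

Let $U=\{1,\dots,d\}$ with $d\ge2$. We write $\overline A=U\setminus A$, and $A\sd B$ for the symmetric difference. For $0\le t\le d$ let $t^*=\min(t,d-t)$. Logarithms are binary, and all constants hidden in $O(\cdot)$ are absolute.

A function of two subsets of $U$ is \emph{invariant} if it is unchanged when the same permutation of $U$ is applied to both. Equivalently, it depends only on $|A|$, $|B|$ and $|A\sd B|$. An \emph{LSH} for a similarity $S$ is a random function $h$ on subsets of $U$ with $\Pr[h(A)=h(B)]=S(A,B)$ for all $A,B$. A random function is \emph{$(r_1,r_2,p_1,p_2)$-sensitive} for $S$ if the collision probability is at least $p_1$ when $S(A,B)\ge r_1$ and at most $p_2$ when $S(A,B)\le r_2$.

We call $D$ \emph{squared Euclidean} if $D(A,B)=\|\varphi(A)-\varphi(B)\|^2$ for some map $\varphi$ into a Hilbert space. If $S$ has an LSH, then $1-S(A,B)=\frac12\E\|e_{h(A)}-e_{h(B)}\|^2$ for orthonormal vectors $e_i$, so $1-S$ is squared Euclidean.

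A \emph{dynamic stream} starts from the empty set, inserts absent items and deletes present ones. A \emph{streaming LSH for $S$ with error $\varepsilon$ and space $s$} is a random automaton with at most $2^s$ states and an output for each state. We require that for any two fixed streams with final sets $A$ and $B$, the outputs agree with probability $S(A,B)\pm\varepsilon$. Thus space means memory per set. The description of the hash function is read-only and shared by all sets, and it is not counted in either the upper or the lower bound.

We use the conventions $0/0=0$ and $x/0=\infty$ for $x>0$. The truncated relative error is
\[
\err(D',D)=\min\bigl(1,|D'-D|/D\bigr).
\]
For a random variable $X\ge0$ let $\Et[X]=\E\min(1,X)$. This functional is subadditive. It satisfies $\Pr[X>1]\le\Et[X]$ and $\Et[KX]\le K\,\Et[X]$ for $K\ge1$. By Jensen's inequality, $\Et[\sqrt X]\le\Et[X]^{1/2}$, and $\Et[X]$ does not decrease when $X$ is replaced by a conditional expectation.

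\section{Related Work}

\subsection*{Locality Sensitive Hashing}
Chierichetti and Kumar~\cite{CK15} determined which rational set similarities, and which of their roots, have an LSH. Later work measures how far other similarities are from having one~\cite{CKPT17,CGKT26}. Christiani and Pagh~\cite{CP17} observed that search problems for monotone invariant similarities reduce to one another once the set sizes are fixed. These results concern static sets.

The closest earlier work is~\cite{BSS}. For the Jaccard index it obtains, with probability $1-\delta$, sensitivity $(r_1,r_2,(1-\varepsilon)r_1,O(r_2/\delta))$. Some individual hash functions are also easy to maintain. SimHash~\cite{Cha02} is the sign of a linear form, and it is folklore that $\ell_0$-sampling emulates min-hashing. We know of no earlier transformation that applies to an arbitrary invariant LSH.

\subsection*{Sketching and Embeddings}
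Ghazi, Kamath and Sudan~\cite{GKS16} characterized the communication complexity of invariant functions in terms of how sharply they jump, up to a polynomial and an additive logarithm. Our Lemma~\ref{lem:holder} shows that squared Euclidean distances have no sharp jumps. Andoni, Krauthgamer and Razenshteyn~\cite{AKR18} proved that sketching and embedding are equivalent for norms.

Subsampling at many rates is a standard streaming technique~\cite{IW05}. We take the idea of spacing the rates widely and shifting them at random from Li, Woodruff and Yasuda~\cite{LWY21}. They use it to preserve the $\ell_1$ norm of a vector within $1\pm\varepsilon$, with probability $1-\delta$, in dimension $\exp(\tilde O(1/(\varepsilon\delta)))$. Their output is a signed real vector. A black-box hash function needs a subset of $U$ of exactly the right size, and most of our construction serves to produce one.

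The lower bound of Wang and Woodruff~\cite{WW19} for such embeddings concerns linear maps, whereas ours must handle arbitrary automata. Its last step uses diamond-shaped configurations and an information argument, in the spirit of Brinkman and Charikar~\cite{BC05} and Regev~\cite{Reg13}. Its first step uses PCPs of proximity, introduced in~\cite{BGHSV06,DR06}.

\section{Distance Sketching in Dynamic Streams}\label{sec:est}

We use the following result of Alon, Matias and Szegedy.

\begin{theorem}[\cite{AMS99}]\label{thm:ams}
For $0<\alpha<1$ there is a random $\pm1$ matrix $R$ with $O(\alpha^{-2})$ rows such that, for each $v\in\mathbb R^d$, a $(1\pm\alpha)$-approximation of $\|v\|_2^2$ can be computed from $Rv$ with probability at least $0.95$.
\end{theorem}

\begin{theorem}\label{thm:est}
For $0<\varepsilon<1$ there is a linear sketch of $O(\varepsilon^{-4}\log d)$ bits with the following property. For every invariant squared Euclidean $D$ and all $A,B\subseteq U$, the sketches of $A$ and $B$ yield a $(1\pm\varepsilon)$-approximation of $D(A,B)$ with probability at least $0.9$. In particular, this holds for $D=1-S$ whenever $S$ is invariant and has an LSH.
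\end{theorem}

The theorem rests on a continuity lemma, which Section~\ref{sec:lsh} also needs.

\begin{lemma}\label{lem:holder}
Let $D$ be invariant and squared Euclidean. Let $|A|=|A'|$, $|B|=|B'|$, $t=|A\sd B|$ and $t'=|A'\sd B'|$. Then
\[
\err\bigl(D(A',B'),D(A,B)\bigr)\le 8\sqrt{|t'-t|/t^*}.
\]
\end{lemma}

\begin{proof}
Write $D_0=D(A,B)$, $D_1=D(A',B')$ and $\eta=\sqrt{|t'-t|/t^*}$. We may assume $0<\eta\le1/8$. The sizes of $A\cap B$ and $A'\cap B'$ differ by $\Delta=|t'-t|/2$. Put $q=\lfloor t^*/(2\Delta)\rfloor\ge\frac{63}{64}\eta^{-2}$.

We first construct $2q$ sets $B_1,B_1',\dots,B_q,B_q'$ of size $|B|$, any two of which differ in exactly $2\Delta$ items, with
\[
|A\cap B_i|=|A\cap B|\qquad\text{and}\qquad|A\cap B_i'|=|A'\cap B'|.
\]
One of $A\setminus B$ and $B\setminus A$ has at least $t^*/2\ge q\Delta$ items. So does one of $A\cap B$ and $\overline{A\cup B}$. The union of these two cells is $A$, $\overline A$, $B$ or $\overline B$. Exchanging the roles of the two sets if necessary, we may assume that it is $\overline B$ or $B$.

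Suppose it is $\overline B$. If $|A'\cap B'|>|A\cap B|$, then $|B\setminus A|\ge\Delta$, and we obtain a core from $B$ by removing $\Delta$ items of $B\setminus A$. Otherwise $|A\cap B|\ge\Delta$, and we remove $\Delta$ items of $A\cap B$ instead. Choose $q$ disjoint sets of size $\Delta$ in $A\setminus B$ and $q$ more in $\overline{A\cup B}$. Adding each of them to the core gives the required sets. If the union is $B$, apply this construction to $(A,\overline B)$ and $(A',\overline{B'})$ and complement the resulting sets.

By invariance, $\varphi$ maps the $2q$ sets to the vertices of a regular simplex, possibly of side zero. Let $o$ be its center. The vectors $v_i=\varphi(B_i)-\varphi(B_i')$ are disjoint edges of the simplex, so they are pairwise orthogonal. All vertices are equally far from $o$, so
\[
D_1-D_0=2\langle\varphi(A)-o,v_i\rangle\qquad\text{for every }i.
\]
The triangle inequality gives $\|v_i\|^2\le2(D_0+D_1)$, and convexity gives $\|\varphi(A)-o\|^2\le(D_0+D_1)/2$. By Bessel's inequality, $q(D_1-D_0)^2/4\le(D_0+D_1)^2$. Hence $|D_1-D_0|\le2.1\,\eta\,(2D_0+|D_1-D_0|)$. Since $\eta\le1/8$, this gives $|D_1-D_0|\le8\eta D_0$.
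\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
Maintain $|A|$ and $R1_A$, with $R$ from Theorem~\ref{thm:ams} for $\alpha=\varepsilon^2/192$. For $t=|A\sd B|$ we have $t=\|1_A-1_B\|^2$ and $d-t=\|1_A+1_B-1_U\|^2$. With probability at least $0.9$ we therefore obtain $(1\pm\alpha)$-approximations of both numbers.

Output $D(A',B')$ for any pair with the correct cardinalities whose distance $t'$ is consistent with both approximations. The pair $(A,B)$ shows that one exists. Then $|t'-t|\le\frac{2\alpha}{1-\alpha}t^*\le3\alpha t^*$, and Lemma~\ref{lem:holder} bounds the relative error by $\varepsilon$.
\end{proof}

\begin{remark}
The theorem covers $1-S$ for every invariant positive semidefinite $S$ with unit diagonal. This includes the S{\o}rensen--Dice coefficient, which~\cite{BSS} give as a sketchable example outside their theorems. For the families treated there, their bound of $O(\varepsilon^{-2}\log d)$ bits is smaller than ours.
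\end{remark}

\section{A Universal LSH Algorithm for Dynamic Data Streams}\label{sec:lsh}

An estimator sees the sketches of both sets, while a hash function sees only one. The next theorem shows that one is enough.

\begin{theorem}\label{thm:main}
For $0<\varepsilon<1$ there is a random linear sketch of $2^{O(1/\varepsilon)}\log^2d$ bits, and a random decoder that maps the sketch of $A$ to a set $\Phi(A)\subseteq U$ of size $|A|$, with the following properties.
\begin{enumerate}
\item For every invariant squared Euclidean $D$ and all $A,B\subseteq U$,
\[
\E\,\err\bigl(D(\Phi(A),\Phi(B)),D(A,B)\bigr)\le\varepsilon.
\]
\item If $h$ is an LSH for an invariant similarity $S$, drawn independently of $\Phi$, then $h\circ\Phi$ is a streaming LSH for $S$ with error $\varepsilon$.
\end{enumerate}
An update evaluates one $3$-wise independent hash function and changes at most two counters.
\end{theorem}

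We first define $\Phi$ and bound its error. We then show how to compute it in a stream.

\subsection{Sensitivity Bounds}

The construction has three stages. We represent $A$ by a set $Z(A)$ of abstract slots, which roughly preserves set differences. We turn $Z(A)$ into a subset $\Psi(A)$ of $U$ of size exactly $|A|$. Finally we make the map commute with complementation.

\subsubsection*{Levels and Slots}
Fix an integer $\lambda\ge1$ and draw $r$ uniformly from $\{1,\dots,\lambda\}$. Let
\[
m_0=2^r,\qquad m_\ell=2^\lambda\ \ (\ell\ge1),\qquad w_0=1,\qquad w_{\ell+1}=w_\ell m_\ell,
\]
and define $L$ by $w_L\le d<w_{L+1}$. A $3$-wise independent hash function $g$ gives each item $u$ a uniform string of digits $g_0(u),\dots,g_L(u)$ with $0\le g_\ell(u)<m_\ell$.

The item $u$ is \emph{sampled at level $\ell$} if its first $\ell$ digits are zero, which has probability $1/w_\ell$. The \emph{bucket} $U_{\ell,i}$ consists of the items sampled at level $\ell$ with $g_\ell(u)=i$. An item lies in a given bucket of level $\ell$ with probability $1/w_{\ell+1}$. Let $T_{\ell,i}(A)=|A\cap U_{\ell,i}|$.

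An item sampled at level $\ell$ will stand for $w_\ell$ items. To avoid counting $A$ again at every level, we subtract from each large counter nearly all of its mean. Let $\psi(\mu)=\max(0,\mu-\mu^{3/4})$, draw $\theta$ uniformly from $[0,1)$, and define offsets and capacities by
\[
o_\ell(a)=\bigl\lfloor\psi(a/w_{\ell+1})+\theta\bigr\rfloor,\qquad
c_{\ell,i}=\begin{cases}\lceil4(d/w_{\ell+1})^{3/4}\rceil&\text{if }\ell<L,\\ |U_{L,i}|&\text{if }\ell=L.\end{cases}
\]
Note that $o_\ell(a)=0$ when $a<w_{\ell+1}$. The function $\psi$ is $1$-Lipschitz. The function $\mu-\psi(\mu)=\min(\mu,\mu^{3/4})$ is increasing and concave and vanishes at zero, so it changes by at most $\tau^{3/4}$ over an interval of length $\tau$.

Bucket $(\ell,i)$ owns a list of $w_\ell c_{\ell,i}$ slots. The set $Z(A)$ contains the first
\[
w_\ell\cdot\min\Bigl(c_{\ell,i},\ \max\bigl(0,\ T_{\ell,i}(A)-o_\ell(|A|)\bigr)\Bigr)
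\]
slots of each list. If there are fewer than $d$ slots, we add unused ones to reach $d$. Let $N\ge d$ be the resulting number of slots.

The construction works well at scales far from all the $w_\ell$. For $y\ge1$ let $\gamma(y)=\max_{\ell\ge1}\min(y/w_\ell,\,w_\ell/y)$. Each power $2^e$ with $e\ge1$ is one of the $w_\ell$ with probability $1/\lambda$. Therefore
\begin{equation}\label{eq:gamma}
\E_r\,\gamma(y)^{1/8}\le\frac1\lambda\sum_{e\ge1}\min(y/2^e,\,2^e/y)^{1/8}=O(1/\lambda).
\end{equation}

\begin{lemma}\label{lem:slots}
Fix $r$. Let $A\ne B$, $a=|A|\ge1$, $t=|A\sd B|$ and $\gamma=\max(\gamma(t),\gamma(a),\gamma(d))$. Put
\[
\Gamma=\bigl||Z(A)\setminus Z(B)|-|A\setminus B|\bigr|+\bigl||Z(B)\setminus Z(A)|-|B\setminus A|\bigr|.
\]
Then $\Et[\Gamma/t]$, $\Et\bigl[\,||Z(A)|-a|/a\,\bigr]$ and $\Et[(N-d)/d]$ are all $O(\gamma^{1/4})$.
\end{lemma}

\begin{proof}
We may assume $\gamma\le1/16$. For $y\in\{t,a,d\}$ and $\ell\ge1$, either $w_\ell\le\gamma y$ or $y\le\gamma w_\ell$. The $w_\ell$ at least double, so the sums over levels below are dominated by geometric series. Let $b=|B|$ and define $k$ by $w_k\le t<w_{k+1}$. We bound $\Gamma$ by showing that level $k$ reproduces the two set differences and that the other levels contribute little.

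\emph{Levels above $k$.} If $k<L$, some item of $A\sd B$ is sampled at level $k+1$ with probability at most $t/w_{k+1}\le\gamma$. Also $\Pr[o_\ell(a)\ne o_\ell(b)]\le|a-b|/w_{\ell+1}\le t/w_{\ell+1}$. So with probability $1-O(\gamma)$, the counters of $A$ and $B$ agree at all levels $\ell>k$ and their offsets agree at all levels $\ell\ge k$. Call this event $\mathcal G$. On $\mathcal G$, the sets $Z(A)$ and $Z(B)$ agree above level $k$.

\emph{Levels below $k$.} Let $\ell<k$ and $\tau=t/w_{\ell+1}\ge1/\gamma$. The difference $T_{\ell,i}(A)-T_{\ell,i}(B)$ has mean $(a-b)/w_{\ell+1}$ and variance at most $\tau$. The difference $o_\ell(a)-o_\ell(b)$ is within $\tau^{3/4}+1$ of that mean. Truncation to $[0,c_{\ell,i}]$ is $1$-Lipschitz. Hence the expected number of slots of $Z(A)\sd Z(B)$ at level $\ell$ is at most
\[
m_\ell w_\ell\bigl(\tau^{1/2}+\tau^{3/4}+1\bigr)\le3t\,(w_{\ell+1}/t)^{1/4}.
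\]
The sum over $\ell<k$ is $O(\gamma^{1/4}t)$.

\emph{Level $k$.} Consider an item $u\in A\sd B$ in a bucket $U_{k,i}$, and let $z$ be the number of items of $A\cap B$ in that bucket. Call $u$ \emph{good} if the bucket contains no other item of $A\sd B$ and
\begin{equation}\label{eq:range}
o_k(a)\le z<o_k(a)+c_{k,i}.
\end{equation}
Otherwise call it \emph{bad}. On $\mathcal G$, a good item of $A\setminus B$ contributes exactly $w_k$ slots to $Z(A)\setminus Z(B)$, and likewise with $A$ and $B$ exchanged. A bucket with $j$ bad items contributes at most $jw_k$ slots to $Z(A)\sd Z(B)$.

Condition on $\theta$ and on $u\in U_{k,i}$. The other items are still hashed uniformly and pairwise independently. Another item of $A\sd B$ lands in the bucket with probability at most $t/w_{k+1}\le\gamma$. With $\mu=a/w_{k+1}$, the variable $z$ has mean in $[\mu-1,\mu]$ and variance at most $\mu$.

The left inequality of~\eqref{eq:range} always holds if $\mu<1$. Otherwise $\mu\ge1/\gamma$, and it fails only if $z<\mu-\mu^{3/4}$. This is a deviation of at least $\mu^{3/4}/2$ from the mean, so by Chebyshev's inequality it has probability at most $4\gamma^{1/2}$.

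The right inequality always holds if $k=L$, because $c_{L,i}\ge z+1$. If $k<L$, put $\nu=d/w_{k+1}\ge\max(\mu,1/\gamma)$. Failure requires $z\ge\mu-\mu^{3/4}-1+4\nu^{3/4}\ge\mu+2\nu^{3/4}$, which has probability at most $\gamma^{1/2}$.

Thus $w_k$ times the number of bad items has expectation $O(\gamma^{1/2}t)$. Further, $w_k$ times the number of items of $A\setminus B$ sampled at level $k$ has mean $|A\setminus B|$ and variance at most $t(w_k-1)\le\gamma t^2$. The same holds for $B\setminus A$. Adding up all contributions gives $\E[\Gamma1_{\mathcal G}]=O(\gamma^{1/4}t)$, which proves the first bound.

The second bound is the first applied to the pair $(A,\emptyset)$, since $Z(\emptyset)=\emptyset$.

For the third, a level $\ell<L$ has at most $5d\,(w_{\ell+1}/d)^{1/4}$ slots, and these numbers sum to $O(\gamma^{1/4}d)$. The number of slots at level $L$ has mean $d$ and variance $d(w_L-1)\le\gamma d^2$.
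\end{proof}

\subsubsection*{Restoring the Cardinality}
An invariant similarity need not be continuous in $|A|$, so the size of the stand-in must be exact. Order the $N$ slots uniformly at random and read $Z(A)$ as a bit string. Take its longest prefix with at most $|A|$ ones and at most $d-|A|$ zeros. If this prefix is shorter than $d$, one of the two quotas is full, because $N\ge d$. Extend the prefix to length $d$ with the other symbol. The result is the characteristic vector of a set $\Psi(A)\subseteq U$ of size $|A|$.

\begin{lemma}\label{lem:repair}
Let $t=|A\sd B|\ge1$ and $A\cup B\ne U$, and put $\tilde t=|\Psi(A)\sd\Psi(B)|$. Then
\[
\Et\Bigl[\sqrt{|\tilde t-t|/t}\Bigr]=O(1/\lambda)\cdot\sqrt{\frac d{d-|A\cup B|}}.
\]
\end{lemma}

\begin{proof}
Assume $a=|A|\ge|B|$, so that $1\le a<d$. Fix $r$ and use the notation of Lemma~\ref{lem:slots}. Let $k$ now denote the length of the prefix copied from $Z(A)$. Let $Y$ consist of the first $k$ bits of $Z(B)$, followed by the last $d-k$ bits of $\Psi(A)$.

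Consider all strings of length $d$ that consist of a prefix of $Z(B)$ followed by a constant string. As sets they form a chain: those padded with zeros grow with the prefix length, those padded with ones shrink, and the two sequences meet at length $d$. Both $Y$ and $\Psi(B)$ lie on this chain, so $|Y\sd\Psi(B)|=\bigl||Y|-|B|\bigr|$.

Put $P=|\Psi(A)\setminus Y|$, $Q=|Y\setminus\Psi(A)|$, $p=|A\setminus B|$ and $q=|B\setminus A|$. Then $|Y|=a-P+Q$ and $|B|=a-p+q$. By the triangle inequality, $|\tilde t-(P+Q)|\le|P-p|+|Q-q|$. Now $P$ and $Q$ count the slots of $Z(A)\setminus Z(B)$ and of $Z(B)\setminus Z(A)$ among the first $k$ positions. If $R$ slots of $Z(A)\sd Z(B)$ lie after position $k$, then
\begin{equation}\label{eq:repair}
|\tilde t-t|\le2\bigl(|P-p|+|Q-q|\bigr)\le2(\Gamma+R).
\end{equation}

Condition on $g$ and $\theta$, and let $e=\bigl||Z(A)|-a\bigr|$. A slot lies after position $k$ exactly when the prefix ending with it has more than $a$ ones or more than $d-a$ zeros. For a fixed slot, the number of ones in that prefix is uniform on $\{1,\dots,|Z(A)|\}$ or on $\{0,\dots,|Z(A)|\}$, according to whether the slot is in $Z(A)$. The analogous statement holds for zeros. So the slot lies after position $k$ with probability at most
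\[
\pi=\frac ea+\frac{N-d+e}{d-a}=\frac d{d-a}\Bigl(\frac ea+\frac{N-d}d\Bigr).
\]
Hence $\E[R\mid g,\theta]\le\pi(t+\Gamma)$, and $\Et[R/t]\le\Pr[\Gamma>t]+\Et[2\pi]$. By Lemma~\ref{lem:slots} and~\eqref{eq:repair},
\[
\Et\bigl[|\tilde t-t|/t\bigr]=O(\gamma^{1/4})\cdot\frac d{d-a}
\]
for each fixed $r$. Take square roots, average over $r$ using~\eqref{eq:gamma}, and use $a\le|A\cup B|$.
\end{proof}

\subsubsection*{Complementation}
Lemma~\ref{lem:repair} is weak when $A\cup B$ nearly fills $U$. It also measures the error against $t$, whereas Lemma~\ref{lem:holder} needs $t^*$. One device repairs both defects. Draw a uniform \emph{pivot} $u_0\in U$, independently of $\Psi$, and let
\[
\Phi(A)=\begin{cases}\Psi(A)&\text{if }u_0\notin A,\\[2pt] U\setminus\Psi(\overline A)&\text{if }u_0\in A.\end{cases}
\]

\begin{lemma}\label{lem:phi}
For all $A,B\subseteq U$, the numbers $t=|A\sd B|$ and $\tilde t=|\Phi(A)\sd\Phi(B)|$ satisfy
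\[
\Et\Bigl[\sqrt{|\tilde t-t|/t^*}\Bigr]=O(1/\lambda).
\]
\end{lemma}

\begin{proof}
We have $\Phi(\overline B)=U\setminus\Phi(B)$. Replacing $B$ by $\overline B$ therefore replaces $(t,\tilde t)$ by $(d-t,d-\tilde t)$, and we may assume $t\le d/2$. The case $t=0$ is trivial.

Condition on the cell $W$ of the Venn diagram of $A$ and $B$ that contains $u_0$. Then $\Psi$ is applied to two fixed sets whose union is $U\setminus W$. Their distance $t_W$ equals $d-t$ if $W\subseteq A\sd B$, and equals $t$ otherwise. In both cases $|\tilde t-t|$ is the error of $\Psi$ on this pair, and $t_W\ge t$. By Lemma~\ref{lem:repair}, the cell contributes at most
\[
\frac{|W|}d\cdot\sqrt{\frac{t_W}t}\cdot O(1/\lambda)\sqrt{\frac d{|W|}}=O(1/\lambda)\sqrt{\frac{|W|\,t_W}{d\,t}}.
\]
The last root is at most $1$, because $|W|\le t$ or $t_W=t$. There are at most four cells.
\end{proof}

\subsection{Streaming Implementation}

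The buckets $U_{\ell,i}$ with $i\ne0$, together with $U_{L,0}$, partition $U$. We store only their counters, and one more counter that records whether $u_0\in A$. Algorithm~\ref{alg:update} maintains them and Algorithm~\ref{alg:query} decodes them.

\begin{algorithm}[ht]
\caption{Processing an update $(u,v)$ with $v\in\{-1,+1\}$}\label{alg:update}
\begin{algorithmic}[1]
\STATE Let $\ell$ be the first index with $g_\ell(u)\ne0$, or $\ell=L$ if there is none.
\STATE Add $v$ to $T_{\ell,g_\ell(u)}$.
\STATE If $u=u_0$, add $v$ to the pivot counter.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Hashing the current set $A$ with a static LSH $h$}\label{alg:query}
\begin{algorithmic}[1]
\STATE For $\ell=L-1,\dots,0$ set $T_{\ell,0}=\sum_iT_{\ell+1,i}$. Set $|A|=\sum_iT_{0,i}$.
\STATE If $u_0\notin A$, compute $\Phi(A)=\Psi(A)$ from the counters.
\STATE Otherwise compute $\Psi(\overline A)$ from the counters $|U_{\ell,i}|-T_{\ell,i}$, and let $\Phi(A)$ be its complement.
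\RETURN $h(\Phi(A))$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\lambda=\lceil C/\varepsilon\rceil$ for a large constant $C$. There are at most $2^\lambda(\log d+1)+1$ counters. Each is a linear function of $1_A$ and occupies $O(\log d)$ bits. The numbers $|U_{\ell,i}|$ depend only on $g$, so Algorithm~\ref{alg:query} computes $\Phi(A)$ from the sketch.

Since $\Phi$ preserves cardinalities, Lemmas~\ref{lem:holder} and~\ref{lem:phi} give the first property. For the second, put $D=1-S$. The collision probability of $h\circ\Phi$ is $\E\,S(\Phi(A),\Phi(B))$, and $|D'-D|\le\err(D',D)$ for numbers $D,D'\in[0,1]$.
\end{proof}

\begin{remark}
Updates use a seed of only $O(\lambda+\log d)$ bits. The order of the slots, $\theta$ and $h$ are needed only at query time, and decoding takes time polynomial in $d$ and $2^\lambda$. The guarantee is also meaningful for very small distances. By Markov's inequality, each pair has its distance preserved within a factor $1\pm\sqrt\varepsilon$ with probability at least $1-\sqrt\varepsilon$.
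\end{remark}

A search structure needs many hash values per set. They can all be drawn from a few sketches, and the similarity need not have an exact LSH.

\begin{corollary}
Given dynamic streams for $n$ sets, $2^{O(1/\varepsilon)}\log n\log^2d$ bits per set suffice for the following. Let $S$ be any invariant similarity with an $(r_1,r_2,p_1,p_2)$-sensitive family. With probability at least $1-1/n$ over the sketches, one can draw any number of independent hash functions, computable from the sketches, from a family that is $(r_1,r_2,p_1-\varepsilon,p_2+\varepsilon)$-sensitive on the $n$ sets.
\end{corollary}

\begin{proof}
Precompose the given family with a uniform permutation of $U$. It stays sensitive, and its collision probability $S'$ becomes invariant. Keep $k=O(\varepsilon^{-2}\log n)$ independent copies of the sketch of Theorem~\ref{thm:main} with error $\varepsilon/2$. By Hoeffding's inequality and a union bound, with probability at least $1-1/n$ we have $\frac1k\sum_jS'(\Phi_j(A),\Phi_j(B))=S'(A,B)\pm\varepsilon$ for all pairs. Use the functions $h\circ\Phi_j$ with $j$ uniform.
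\end{proof}

\begin{remark}\label{rem:inv}
Invariance cannot be dropped. Let $d=2k$, and let $h(A)$ be the bit that says whether the number $|A\cap\{k+1,\dots,2k\}|$ belongs to $A$. This is an LSH for a $\{0,1\}$-valued similarity. Insert a subset of $\{1,\dots,k\}$, then insert $i$ larger items, and compare the hash value with that of $\emptyset$. A streaming LSH with error $1/3$ then reveals whether $i$ is in the subset, with probability at least $2/3$. This solves the indexing problem, which needs $\Omega(d)$ bits~\cite{KNR99}.
\end{remark}

\section{A Matching Lower Bound}

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that for all large $d$ there is an invariant similarity $S$, with a one-bit LSH, for which the following holds. For every $0<\varepsilon\le c$, every streaming LSH for $S$ with error $\varepsilon$ uses at least $c\cdot\min(2^{c/\varepsilon},d^c)$ bits. This holds even if it is correct only on insertion-only streams.
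\end{theorem}

The hash function samples $M$ bits of the characteristic vector and outputs a Boolean function of them. The cardinality of the set selects the function. By inserting a few extra items we can therefore ask one memory state about many functions. We choose the functions so that the answers must be consistent with a single string in $\{0,1\}^M$. These strings preserve distances at every scale, and we show that this requires a large memory.

\subsection{The Hard Similarity}

We use PCPs of proximity in the following standard form.

\begin{theorem}[\cite{BGHSV06,DR06,Din07}]\label{thm:pcpp}
There is a constant $q$ with the following property. For every Boolean circuit of size $\sigma$ there is a list of $\sigma^{O(1)}$ constraints, each reading $q$ bits from the input and from a proof string of length $\sigma^{O(1)}$, such that:
\begin{enumerate}
\item Every accepted input has a proof that satisfies all constraints.
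\item If an input differs from every accepted input in at least a $1/16$ fraction of its bits, then every proof violates at least half of the constraints.
\end{enumerate}
\end{theorem}

An LSH guarantees only pairwise statistics. The next lemma shows that these suffice to enforce the constraints.

\begin{lemma}\label{lem:rigid}
Let $F$ be a set of at most $M^4$ parity functions on $\{0,1\}^M$. There are a set $F'\supseteq F$ of $M^{O(1)}$ Boolean functions on $\{0,1\}^M$, containing the constants $0$ and $1$, and a map $\Dec:\{0,1\}^{F'}\to\{0,1\}^M$ with the following property. If random vectors $b\in\{0,1\}^{F'}$ and $X\in\{0,1\}^M$ satisfy
\[
\bigl|\E[b_fb_{f'}]-\E[f(X)f'(X)]\bigr|\le\eta\qquad\text{for all }f,f'\in F',
\]
then $\Pr[b_f\ne f(\Dec(b))]=O(\eta)$ for every $f\in F$.
\end{lemma}

\begin{proof}
Let $\Enc$ be a binary linear code of dimension $M$, length $M'=O(M)$ and distance at least $M'/4$. For each $f\in F$, consider the words consisting of $\Enc(v)$ followed by $M'$ copies of $f(v)$. A circuit of size $M^{O(1)}$ recognizes them. Apply Theorem~\ref{thm:pcpp} and fix a valid proof for each $v$.

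Every position of the word and of the proof is now a Boolean function of $v$. Let $F'$ contain these functions for all $f\in F$, together with all Boolean combinations of the $q$ functions read by any one constraint. A vector $b$ assigns to each position the bit indexed by its function. Let $\Dec(b)$ be a message whose codeword is nearest to the bits that $b$ assigns to the code positions.

Suppose a quadratic polynomial in boundedly many $b_f$ has bounded coefficients and vanishes whenever $b_f=f(v)$ for a common $v$. By the hypothesis, which includes the case $f=f'$, its expectation is $O(\eta)$. We apply this to
\[
b_0,\qquad(b_f+b_{\neg f}-1)^2,\qquad b_fb_{f'}-2(b_f+b_{f'})\,b_{f\wedge f'}+3b_{f\wedge f'},
\]
whenever the functions involved lie in $F'$. The third is the standard quadratic penalty for a conjunction. On Boolean values all three are nonnegative integers. They vanish exactly when $b_0=0$, $b_{\neg f}=1-b_f$ and $b_{f\wedge f'}=b_fb_{f'}$, respectively. So each such identity fails with probability $O(\eta)$.

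Fix a constraint and a pattern that it rejects. The occurrence of the pattern is a conjunction of $q$ literals, which is the zero function of $v$ because the proofs are valid. With probability $1-O(\eta)$, the vector $b$ has $b_0=0$ and respects the $O(q)$ negations and conjunctions that build this function. In that case the pattern does not occur under $b$. Hence $b$ violates each constraint with probability $O(\eta)$.

Now fix $f\in F$. By Markov's inequality, with probability $1-O(\eta)$ fewer than half of its constraints are violated. The word assigned by $b$ then differs from the word of some $v$ in fewer than $M'/8$ positions. This forces $\Dec(b)=v$ and $b_f=f(v)$.
\end{proof}

We can now define $S$. Let $M=\lfloor d^{c_0}\rfloor$ for a small constant $c_0>0$, and let $d'$ be the power of two in $(d/4,d/2]$. The \emph{scales} are the numbers $\tau=2^{-j}Md'/d$ for integers $0\le j\le\log M$. Write $|v|$ for Hamming weight. For each scale choose a list $F_\tau$ of $M^3$ parity functions with
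\begin{equation}\label{eq:parity}
\Bigl|\frac1{M^3}\sum_{f\in F_\tau}(-1)^{f(v)}-e^{-|v|/\tau}\Bigr|\le M^{-1/2}\qquad\text{for all }v\in\{0,1\}^M.
\end{equation}
To see that such a list exists, include each coordinate in a random parity $f$ independently with probability $(1-e^{-1/\tau})/2$. Then $\E(-1)^{f(v)}=e^{-|v|/\tau}$. By Hoeffding's inequality, $M^3$ independent samples violate~\eqref{eq:parity} with probability at most $2^{M+1}e^{-M^2/2}<1$.

Apply Lemma~\ref{lem:rigid} to the union $F$ of these lists, and write $F'=\{f_0,\dots,f_{K-1}\}$. We choose $c_0$ so that $KM^2\le d$. Draw items $u_1,\dots,u_M\in U$ independently and uniformly, and let
\[
h(A)=f_{|A|\bmod K}\bigl(1_A(u_1),\dots,1_A(u_M)\bigr),\qquad S(A,B)=\Pr[h(A)=h(B)].
\]
Then $S$ is invariant and $h$ is a one-bit LSH for it.

\subsection{From Collision Probabilities to Distances}

Fix a streaming LSH for $S$ with error $\varepsilon$ and space $s$, and put $\eta=\varepsilon+M^{-1/2}$. Let $m=2^\Lambda\le\sqrt M$, where the integer $\Lambda\ge0$ is chosen later.

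Split $d'$ items into $2m$ pairs of blocks, each block of size $d'/(4m)$. For $x\in\{0,1\}^{2m}$, let $A_x$ contain one block from each pair, as selected by $x$. Let $X(x)=(1_{A_x}(u_j))_{j\le M}$. If $|x\oplus y|=k$, then $|X(x)\oplus X(y)|$ is binomial with mean $\kappa k$, where
\[
\kappa=\frac{Md'}{2md}\ge\frac{\sqrt M}8.
\]

Reserve $K$ further items as padding. Let $\sigma(x)$ be the state of the automaton after the items of $A_x$ are inserted in increasing order. For $f=f_i$, continue by inserting padding items until the cardinality is $i$ modulo $K$, and call the output $H_f(x)$. All $A_x$ have the same size. So once the automaton is fixed, $H_f(x)$ depends on $x$ only through $\sigma(x)$.

Some $u_j$ is a padding item with probability at most $MK/d\le1/M$. Thus
\begin{equation}\label{eq:coll}
\Pr[H_f(x)=H_{f'}(y)]=\Pr[f(X(x))=f'(X(y))]\pm\eta.
\end{equation}
The outputs need not be bits, so we convert them. Let $H^0$ and $H^1$ be the outputs for the two constant functions at the all-zero word. By~\eqref{eq:coll}, $\Pr[H^0=H^1]\le\eta$ and $\Pr[H_f(x)=H^0]+\Pr[H_f(x)=H^1]\ge1-2\eta$. Hence $H_f(x)\in\{H^0,H^1\}$ with probability at least $1-3\eta$. The bits $b_f(x)=1[H_f(x)\ne H^0]$ therefore satisfy
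\begin{equation}\label{eq:bits}
\begin{aligned}
\E\,b_f(x)&=\E f(X(x))\pm\eta,\\
\Pr[b_f(x)\ne b_{f'}(y)]&=\Pr[f(X(x))\ne f'(X(y))]\pm7\eta.
\end{aligned}
\end{equation}
For bits $\alpha,\beta$ we have $2\alpha\beta=\alpha+\beta-1[\alpha\ne\beta]$. So Lemma~\ref{lem:rigid} applies to $b(x)$ and $X(x)$, with $O(\eta)$ in place of $\eta$. Define
\[
Y(x)=\Dec(b(x))\in\{0,1\}^M.
\]
For a fixed automaton, $Y(x)$ is a function of $\sigma(x)$. Let $V(x,y,x')$ be the number of coordinates $j$ with $Y_j(x)=Y_j(x')\ne Y_j(y)$.

\begin{lemma}\label{lem:dist}
Let $k\ge1$ be a power of two.
\begin{enumerate}
\item If $|x\oplus y|=k$, then $\kappa k/2\le|Y(x)\oplus Y(y)|\le2\kappa k$ with probability $1-O(\eta)$.
\item If $|x\oplus y|=|y\oplus x'|=k$ and $|x\oplus x'|=2k$, then $\E\min(\kappa k,V(x,y,x'))=O(\eta\kappa k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $f\in F$, Lemma~\ref{lem:rigid} and~\eqref{eq:bits} give
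\[
\E(-1)^{f(Y(x)\oplus Y(y))}=\E(-1)^{b_f(x)+b_f(y)}\pm O(\eta)=\E(-1)^{f(X(x)\oplus X(y))}\pm O(\eta).
\]
Averaging over $F_\tau$ and using~\eqref{eq:parity}, we get for every scale $\tau$
\[
\E\,e^{-|Y(x)\oplus Y(y)|/\tau}=\E\,e^{-|X(x)\oplus X(y)|/\tau}\pm O(\eta).
\]

Let $|x\oplus y|=k$. Both $\kappa k$ and $\kappa k/2$ are scales, since $k\le2m$ and $4m\le M$. The variable $|X(x)\oplus X(y)|/(\kappa k)$ has mean $1$ and variance at most $1/\kappa=O(\eta)$. Put $\rho=|Y(x)\oplus Y(y)|/(\kappa k)$. A second-order Taylor expansion now gives $\E e^{-\rho}=e^{-1}\pm O(\eta)$ and $\E e^{-2\rho}=e^{-2}\pm O(\eta)$. For $W=1-e^{1-\rho}$ this says
\begin{equation}\label{eq:moments}
|\E W|=O(\eta)\qquad\text{and}\qquad\E W^2=O(\eta).
\end{equation}
If $\rho\notin[1/2,2]$, then $|W|>1/2$. This proves the first statement.

For the second, define $\rho_i$ and $W_i$ for $i=1,2,3$ from the pairs $(x,y)$, $(y,x')$ and $(x,x')$, each normalized by its own distance. Then $V(x,y,x')=\frac{\kappa k}2(\rho_1+\rho_2-2\rho_3)$. We claim that
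\[
\min(1,\rho_1+\rho_2-2\rho_3)\le W_1+W_2-2W_3+12(W_1^2+W_2^2+W_3^2).
\]
If all $|W_i|\le1/2$, this holds because $\rho_i-1=-\ln(1-W_i)$ is within $W_i^2$ of $W_i$. Otherwise $w=\max_i|W_i|>1/2$, and the right side is at least $12w^2-4w\ge1$. Take expectations and use~\eqref{eq:moments}.
\end{proof}

\subsection{Recovering the Input}

By Lemma~\ref{lem:dist}, $Y$ nearly maps midpoints to midpoints. We use this to show that many coordinates of $Y$ copy individual input bits. Each halving of the scale spoils only an $O(\eta)$ fraction of them, so we can halve $\Omega(1/\eta)$ times.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
View a word in $\{0,1\}^{2m}$ as $m$ pairs of bits. Draw $\xi\in\{-1,+1\}^m$ uniformly and independently of the automaton. Let $z$ have $i$th pair $01$ if $\xi_i=+1$, and $10$ otherwise.

Consider the binary tree of dyadic intervals $I\subseteq\{1,\dots,m\}$. For each node $I$ define three words $p_I^-$, $p_I^+$ and $z_I$. All three have pairs $11$ to the left of $I$ and $00$ to its right. On $I$, the word $p_I^-$ has pairs $00$, the word $p_I^+$ has pairs $11$, and $z_I$ agrees with $z$. At the root, $z_I=z$. At a leaf $\{i\}$, write $q_i^+$ and $q_i^-$ for the values of $z_{\{i\}}$ when $\xi_i=+1$ and $\xi_i=-1$.

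We have $|p_I^-\oplus p_I^+|=2|I|$. For every value of $\xi$, the second part of Lemma~\ref{lem:dist} applies to the following triples, with either sign:
\begin{itemize}
\item $(p_J^\pm,z_J,z_I)$ with $k=|J|$, where $J$ is a child of $I$;
\item $(q_i^+,p_{\{i\}}^\pm,q_i^-)$ with $k=1$.
\end{itemize}

A coordinate $j$ \emph{separates} $I$ if $Y_j(p_I^-)\ne Y_j(p_I^+)$. If $I'$ and $I''$ are the left and right children of $I$, then $p_{I'}^-=p_I^-$, $p_{I'}^+=p_{I''}^-$ and $p_{I''}^+=p_I^+$. So a coordinate that separates $I$ separates exactly one child. A coordinate that separates the root thus determines a path to a leaf.

Call $I$ \emph{heavy} if more than $4\kappa|I|$ coordinates separate it. Each node is heavy with probability $O(\eta)$. Let $C$ be the set of coordinates separating the root if the root is not heavy, and let $C=\emptyset$ otherwise. By Lemma~\ref{lem:dist}, $\E|C|\ge(1-O(\eta))\kappa m$.

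\emph{Usable coordinates.} Call $j\in C$ \emph{usable} if its path has no heavy node and $Y_j(q_i^+)\ne Y_j(q_i^-)$ at its leaf $\{i\}$. This property does not depend on $\xi$.

If $J$ is the first heavy node on some path, its parent is not heavy, so at most $8\kappa|J|$ paths pass through $J$. Summing over $J$, the expected number of paths with a heavy node is $O(\eta\kappa m\Lambda)$.

Suppose instead that $j$ separates a leaf $\{i\}$ that is not heavy, and that $Y_j(q_i^+)=Y_j(q_i^-)$. Then one of the two bits $Y_j(p_{\{i\}}^\pm)$ differs from this common value. The number of such $j$ is at most
\[
\min\bigl(4\kappa,\ V(q_i^+,p_{\{i\}}^-,q_i^-)+V(q_i^+,p_{\{i\}}^+,q_i^-)\bigr),
\]
which has expectation $O(\eta\kappa)$. Hence the expected number of usable coordinates is at least $\bigl(1-O(\eta(\Lambda+1))\bigr)\kappa m$.

\emph{Faithful coordinates.} Call a usable $j$ \emph{faithful} if $Y_j(z_I)$ is the same for all $I$ on its path. If it is not, then $Y_j(z_J)\ne Y_j(z_I)$ for some node $J$ on the path with parent $I$. Since $j$ separates $J$, one of the two bits $Y_j(p_J^\pm)$ equals $Y_j(z_I)$. The number of usable coordinates that fail at $J$ is therefore at most
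\[
\min\bigl(4\kappa|J|,\ V(p_J^-,z_J,z_I)+V(p_J^+,z_J,z_I)\bigr),
\]
which has expectation $O(\eta\kappa|J|)$. So in expectation $O(\eta\kappa m\Lambda)$ usable coordinates are not faithful.

\emph{Decoding.} A usable $j$ with leaf $\{i\}$ votes $+1$ if $Y_j(z)=Y_j(q_i^+)$, and $-1$ otherwise. A faithful coordinate has $Y_j(z)=Y_j(z_{\{i\}})$, so it votes $\xi_i$. Let $G_i$ be the sum of the votes at leaf $\{i\}$, divided by $4\kappa$. Then $G\in[-1,1]^m$, and
\[
\E\langle\xi,G\rangle\ge\bigl(1-O(\eta(\Lambda+1))\bigr)\frac m4\ge\frac m8,
\]
provided that $\eta(\Lambda+1)\le2c_1$ for a small constant $c_1>0$.

For a fixed automaton, $G$ is a function of $\sigma(z)$, so it ranges over a fixed set of at most $2^s$ vectors. Each fixed vector $v\in[-1,1]^m$ satisfies $\E e^{\beta\langle\xi,v\rangle}\le e^{\beta^2m/2}$ for all $\beta>0$. Summing over the set and using Jensen's inequality gives
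\[
\E\langle\xi,G\rangle\le\inf_{\beta>0}\Bigl(\frac{s\ln2}\beta+\frac{\beta m}2\Bigr)=\sqrt{2ms\ln2}.
\]
Comparing the two bounds yields $s\ge m/100$.

Finally, $\eta\le c_1$ for small $c$ and large $d$, so we may take $\Lambda=\lfloor\min(c_1/\eta,\frac12\log M)\rfloor$. Since $1/\eta\ge\frac12\min(1/\varepsilon,\sqrt M)$, for large $d$ we have $m\ge\frac12\min(2^{c_1/(2\varepsilon)},\sqrt M)$. The theorem follows.
\end{proof}

\section{Conclusion}

Every LSH for an invariant set similarity can be maintained under insertions and deletions with error $\varepsilon$, from one sketch that does not depend on the similarity. For the class as a whole, the dependence of the space on the error is $2^{\Theta(1/\varepsilon)}$, with or without deletions, until the space reaches a fixed power of $d$. Estimating the same similarities takes space polynomial in $1/\varepsilon$. So no general reduction from streaming hashing to streaming estimation has polynomial overhead, even when a static LSH is given.

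Our hard similarity is artificial, and familiar measures such as the Jaccard index need far less space than the general bound. It would be useful to have a criterion for when $\mathrm{poly}(\varepsilon^{-1}\log d)$ bits suffice. We also leave open whether Theorem~\ref{thm:est} holds with $\varepsilon^{-2}$, and whether a small-space streaming LSH can always make the unconditional probability of non-collision $(1\pm\varepsilon)(1-S)$.

\begin{thebibliography}{99}
\bibitem{AMS99} N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. \emph{J. Comput. Syst. Sci.}, 1999.
\bibitem{AKR18} A. Andoni, R. Krauthgamer, I. Razenshteyn. Sketching and embedding are equivalent for norms. \emph{SIAM J. Comput.}, 2018.
\bibitem{BGHSV06} E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. \emph{SIAM J. Comput.}, 2006.
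\bibitem{BC05} B. Brinkman, M. Charikar. On the impossibility of dimension reduction in $\ell_1$. \emph{J. ACM}, 2005.
\bibitem{Bro97} A. Broder. On the resemblance and containment of documents. \emph{Compression and Complexity of Sequences}, 1997.
\bibitem{BSS} M. Bury, C. Schwiegelshohn, M. Sorella. Similarity search for dynamic data streams. arXiv:1605.03949.
\bibitem{Cha02} M. Charikar. Similarity estimation techniques from rounding algorithms. \emph{STOC}, 2002.
\bibitem{CGKT26} F. Chierichetti, M. Giacchini, R. Kumar, E. Tani. On the LSH distortion of Ulam and Cayley similarities. arXiv:2605.11921, 2026.
\bibitem{CK15} F. Chierichetti, R. Kumar. LSH-preserving functions and their applications. \emph{J. ACM}, 2015.
\bibitem{CKPT17} F. Chierichetti, R. Kumar, A. Panconesi, E. Terolli. The distortion of locality sensitive hashing. \emph{ITCS}, 2017.
\bibitem{CP17} T. Christiani, R. Pagh. Set similarity search beyond MinHash. \emph{STOC}, 2017.
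\bibitem{Din07} I. Dinur. The PCP theorem by gap amplification. \emph{J. ACM}, 2007.
\bibitem{DR06} I. Dinur, O. Reingold. Assignment testers: towards a combinatorial proof of the PCP theorem. \emph{SIAM J. Comput.}, 2006.
\bibitem{GKS16} B. Ghazi, P. Kamath, M. Sudan. Communication complexity of permutation-invariant functions. \emph{SODA}, 2016.
\bibitem{IM98} P. Indyk, R. Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. \emph{STOC}, 1998.
\bibitem{IW05} P. Indyk, D. Woodruff. Optimal approximations of the frequency moments of data streams. \emph{STOC}, 2005.
\bibitem{KNR99} I. Kremer, N. Nisan, D. Ron. On randomized one-round communication complexity. \emph{Computational Complexity}, 1999.
\bibitem{LWY21} Y. Li, D. Woodruff, T. Yasuda. Exponentially improved dimensionality reduction for $\ell_1$: subspace embeddings and independence testing. \emph{COLT}, 2021.
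\bibitem{Reg13} O. Regev. Entropy-based bounds on dimension reduction in $L_1$. \emph{Israel J. Math.}, 2013.
\bibitem{WW19} R. Wang, D. Woodruff. Tight bounds for $\ell_p$ oblivious subspace embeddings. \emph{SODA}, 2019.
\end{thebibliography}
\end{document}
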